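# A short proof of the Tamir–Mitchell integrality theorem for maximum b-matchings in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be a finite set of points in the Euclidean plane, or in a polygonal domain with its geodesic metric, and let $b$ be a vector of positive integers with even sum. Tamir and Mitchell showed that the fractional maximum $b$-matching problem on $V$, with distances as weights, has an integer optimal solution with at most $|V|$ positive components. We give a short proof of this theorem that needs no general position assumption and no perturbation. Its topological part consists of evaluating one product of complex numbers on the boundary of a square. The proof applies to every metric on a subset of the plane in which any two points are joined by a continuous geodesic, including normed planes and planar networks.

*Keywords:* $b$-matching; Geodesic metrics; Odd cycle condition; Median location

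## 1. Introduction

Let $V$ be a finite set of points in a metric space $(X,d)$, and let $G=(V,E)$ be the complete graph on $V$. We write $uv$ for the edge with ends $u$ and $v$. Fix a vector $b=(b_v : v\in V)$ of nonnegative integers, and put $B=\sum_{v\in V} b_v$. The *fractional $b$-matching problem* is the linear program

$$
\begin{aligned}
\text{Maximize}\quad & \sum_{uv\in E} d(u,v)\,x_{uv}\\
\text{s.t.}\quad & \sum_{u\ne v} x_{uv}\le b_v \quad \forall v\in V,\\
& x\ge 0.
\end{aligned}
\tag{1}
$$

Its integer feasible solutions are the *$b$-matchings* of $G$.

For positive $b$ and even $B$, Tamir and Mitchell [7] proved that (1) has an integer optimal solution with at most $|V|$ positive components when $X$ is the Euclidean plane (their Theorem 13) and, more generally, when $X$ is a polygonal domain with the shortest path metric (their Theorem 18). Fekete, Meijer, Rohe and Tietze [3] used the Euclidean case to compute large maximum matchings by network flow methods. The proof in [7] finds two edges in convex position on two odd cycles. In the presence of obstacles it rests on four nondegeneracy assumptions, on geodesic triangles, and on several parity counts. The perturbation arguments are omitted there, and the final step to Theorem 18 is only outlined.

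The simplest earlier argument known to us is due to Carrus, Johnston, Pirahmad and Polyanskii [2, Lemma 5], who treat $b\equiv1$ in a normed plane. They show that any two odd cycles of tight dual constraints are joined by a tight edge. To do so they pass to general position and sum the exterior angles of simple quadrilaterals. Their argument uses straight segments, and it addresses neither obstacles nor the number of positive components for general $b$. (They also point out a related result of Serdyukov.)

In this paper we prove the full theorem. We keep the outline of [2] and its exchange inequality, which goes back to [7], but replace the planar geometry by an identity that holds for arbitrary continuous paths. The paths may touch or overlap, so obstacles and degenerate positions need no attention. Convex position, the Jordan curve theorem and the exterior angle theorem are not used. The only outside tool in the proof of the integrality theorem is linear programming duality.

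Section 2.1 contains the lemma on paths. In Section 2.2 we prove the theorem; a single extremal choice gives both integrality and the bound $|V|$. That last step adapts a known argument for graphs satisfying the *odd cycle condition* of Fulkerson, Hoffman and McAndrew [4]; see Ohsugi and Hibi [6] and the exposition in [5]. In Section 3 we deduce the results of [7] that relate $b$-matchings to medians in trees and in the rectilinear plane.

## 2. Maximum b-matchings in planar geodesic spaces

### 2.1. Paths between two odd cycles

A *path* is a continuous map from $[0,1]$ to the plane, which we identify with $\mathbb C$. Two paths *meet* if their images have a common point.

We will use the standard fact that a continuous, nowhere zero function $\Phi:[0,1]^2\to\mathbb C$ has a continuous square root. (By uniform continuity, for large $N$ all the ratios $\Phi(\frac kN q)/\Phi(\frac{k-1}N q)$, with $q\in[0,1]^2$ and $1\le k\le N$, have positive real part. Multiply their principal square roots by a square root of $\Phi(0,0)$.)

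**Lemma 1.** *Let $m$ and $n$ be odd. Let $u_i$, $i\in\mathbb Z_m$, and $v_j$, $j\in\mathbb Z_n$, be points in the plane, and let $\gamma_{i,j}$ be a path from $u_i$ to $v_j$ for each $i,j$. Then, for some $i$ and $j$, either $\gamma_{i,j}$ meets $\gamma_{i+1,j+1}$ or $\gamma_{i+1,j}$ meets $\gamma_{i,j+1}$.*

**Proof.** Suppose not. Then

$$
\Phi(s,t)=\prod_{i,j}\frac{\gamma_{i,j}(s)-\gamma_{i+1,j+1}(t)}{\gamma_{i+1,j}(s)-\gamma_{i,j+1}(t)}
$$

is continuous and nowhere zero on $[0,1]^2$. Substituting the endpoints of the paths gives three identities.

(i) $\Phi(1,t)=\Phi(s,1)=1$, since in both cases the product over $i$ telescopes.

(ii) $\Phi(s,0)\,\Phi(0,s)=1$, since

$$
\Phi(s,0)=\prod_{i,j}\frac{\gamma_{i,j}(s)-u_{i+1}}{\gamma_{i+1,j}(s)-u_i},
\qquad
\Phi(0,s)=\prod_{i,j}\frac{\gamma_{i+1,j+1}(s)-u_i}{\gamma_{i,j+1}(s)-u_{i+1}},
$$

and we may replace $j+1$ by $j$ in the second product.

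(iii) $\Phi(0,0)=(-1)^{mn}=-1$, since each factor equals $(u_i-u_{i+1})/(u_{i+1}-u_i)$.

Let $R$ be a continuous square root of $\Phi$. By (i), $R$ takes only the values $\pm1$ on the connected set where $s=1$ or $t=1$, so it is constant there. Hence $R(1,0)R(0,1)=1$. By (ii), the continuous function $R(s,0)R(0,s)$ takes only the values $\pm1$, so it is identically $1$. At $s=0$ this says $\Phi(0,0)=1$, contrary to (iii). $\square$

**Remark 2.** For straight segments Lemma 1 is Claim 6 of [2], a form of Lemma 11 of [7]. The cancellation in $\Phi$ is a multiplicative counterpart of the telescoping sum of angles in [2]. For $m=n=3$ the lemma is the classical fact that two nonadjacent edges meet in every drawing of $K_{3,3}$. Following the difference of two moving points is a standard method in that subject; see [1].

### 2.2. The geodesic b-matching problem

Let $d$ be a metric on a subset $X$ of the plane. A *geodesic* from $u$ to $v$ is a path in $X$ from $u$ to $v$, continuous in the usual topology of the plane, such that $d(u,p)+d(p,v)=d(u,v)$ for every point $p$ on it. We call $(X,d)$ a *planar geodesic space* if any two of its points are joined by a geodesic. The following are examples:

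- the plane with any norm, where line segments are geodesics;
- a polygonal domain, where $d(u,v)$ is the length of a shortest path within the domain;
- a connected planar network with positive edge lengths, drawn without crossings, with its shortest path metric.

Throughout this section $V$ is a finite subset of such a space.

It is convenient to record the slack in (1) on loops. Let $\bar E$ consist of $E$ and one loop $vv$ at each node $v$. A loop counts as an odd cycle, of length one. Let $\chi_v\in\mathbb R^V$ be the unit vector of $v$, and put $a_{uv}=\chi_u+\chi_v$ for $uv\in\bar E$. Taking $x_{vv}$ to be half of the slack at $v$, we can rewrite (1) as

$$
\text{Maximize}\ \sum_{uv\in\bar E} d(u,v)\,x_{uv}
\quad\text{s.t.}\quad \sum_{e\in\bar E}x_ea_e=b,\quad x\ge0.
\tag{2}
$$

This program is feasible and bounded. Its dual is

$$
\text{Minimize}\ \sum_{v\in V}b_vz_v
\quad\text{s.t.}\quad z_u+z_v\ge d(u,v)\quad\forall\, uv\in\bar E.
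\tag{3}
$$

Fix an optimal solution $z$ of (3), and call $uv\in\bar E$ *tight* if $z_u+z_v=d(u,v)$. By complementary slackness, a feasible solution $x$ of (2) is optimal if and only if every edge $e$ with $x_e>0$ is tight.

**Lemma 3.** *If $P$ and $Q$ are odd cycles of tight edges, then some tight edge has one end on $P$ and the other on $Q$.*

**Proof.** Apply Lemma 1 to geodesics from the nodes of $P$ to the nodes of $Q$, both listed in cyclic order. We obtain edges $uu'$ of $P$ and $vv'$ of $Q$ such that a geodesic from $u$ to $v$ and a geodesic from $u'$ to $v'$ have a common point $p$. Then

$$
\begin{aligned}
z_u+z_{u'}+z_v+z_{v'}&=d(u,u')+d(v,v')\\
&\le d(u,p)+d(p,u')+d(v,p)+d(p,v')\\
&=d(u,v)+d(u',v').
\end{aligned}
$$

Since $z_{u'}+z_{v'}\ge d(u',v')$, it follows that $z_u+z_v\le d(u,v)$. Thus $uv$ is tight. $\square$

We can now prove the main result, which contains Theorems 13 and 18 of [7].

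**Theorem 4.** *Let $V$ be a finite set of points in a planar geodesic space, and let $b$ be a vector of nonnegative integers with even sum. Then (1) has an integer optimal solution with at most $|V|$ positive components.*

**Proof.** Choose an optimal solution $x$ of (2) whose support graph $S=(V,\{e:x_e>0\})$ has the fewest cycles and, subject to this, the fewest edges.

The vectors $a_e$, $e\in S$, are linearly independent. Otherwise we could move $x$ along a linear dependence until some component vanished. The resulting solution would use only tight edges, and would have fewer edges and no new cycle.

Consequently $S$ has at most $|V|$ edges. Moreover, no component of $S$ has more edges than nodes, so each component contains at most one cycle. Every cycle is odd, because the alternating sum of the vectors $a_e$ around an even cycle is zero.

*Claim 1. The graph $S$ has at most one cycle.*

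Suppose that it has two, $P$ and $Q$. They are odd and lie in different components. By Lemma 3 there is a tight edge $uv$ with $u$ on $P$ and $v$ on $Q$. Give the edges of $P$ the signs $\varepsilon_e=+1,-1,\dots,+1$, in order starting from $u$, and do the same on $Q$ starting from $v$. Then

$$
\sum_{e\in P\cup Q}\varepsilon_ea_e=2\chi_u+2\chi_v=2a_{uv}.
$$

Let $\theta=\min\{x_e:\varepsilon_e=+1\}$. Subtract $\theta\varepsilon_e$ from $x_e$ for each $e\in P\cup Q$, and add $2\theta$ to $x_{uv}$. The new solution is feasible and uses only tight edges, so it is optimal. The edge $uv$ joins two components of $S$ and creates no cycle, while $P$ or $Q$ loses an edge. This contradicts the choice of $x$.

*Claim 2. The vector $x$ is integer.*

Let $e$ be an edge of $S$. If $e$ lies on no cycle, then by Claim 1 one of its ends lies in a component $T$ of $S-e$ that is a tree, and its other end lies outside $T$. Let $\sigma\in\mathbb Z^V$ be a proper $\pm1$ coloring of $T$, extended by zero. Then $\sigma\cdot a_e=\pm1$, and $\sigma\cdot a_f=0$ for all other edges $f$ of $S$. The equation in (2) gives $x_e=\pm\,\sigma\cdot b$, an integer.

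If $e$ lies on the cycle, then $S-e$ is a forest. Let $\sigma$ be a proper $\pm1$ coloring of all its nodes. Since the cycle is odd, $\sigma\cdot a_e=\pm2$, and again $\sigma\cdot a_f=0$ for all other edges $f$ of $S$. Hence $2x_e=\pm\,\sigma\cdot b\equiv B\equiv0\pmod 2$. This proves Claim 2.

Discarding the loops of $x$ leaves the required solution of (1). $\square$

**Example 5.** Neither parity nor planarity can be dropped. Let $b\equiv1$. For the vertices of a unit equilateral triangle, (1) has value $3/2$, while the best matching has weight $1$. For the six nodes of the network $K_{3,3}$ with unit edge lengths, putting $1/2$ on each of the six pairs at distance two gives the value $6$, while the best matching has weight $5$.

## 3. Median location in trees and in the rectilinear plane

The *weighted median problem* is to minimize $f(p)=\sum_{v\in V}b_v\,d(v,p)$ over $p\in X$. The next statement recovers Theorems 3 and 8 of [7]. We derive it from Theorem 4 and the well-known Helly property of subtrees of a tree and of axis-parallel rectangles: finitely many such sets have a common point if every two of them intersect.

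**Theorem 6.** *Let $X$ be the rectilinear plane or a tree network with positive edge lengths, and let $V\subseteq X$ be finite. Then the optimal value of (1) equals $\min f$. This value is attained by a $b$-matching with at most $|V|$ positive components in each of the following cases:*

(i) *$B$ is even;*

(ii) *$X$ is a tree network, $V$ is its node set, and every $b_v$ is positive.*

**Proof.** For each $p\in X$ the vector $(d(v,p):v\in V)$ is feasible in (3), so the optimal value is at most $f(p)$. Conversely, let $z$ be optimal in (3). The closed balls with centers $v$ and radii $z_v\ge0$ intersect pairwise. They are subtrees, or squares that become axis-parallel after a rotation by $45^\circ$. Hence they have a common point $p$, and $f(p)\le\sum_v b_vz_v$. This proves the first assertion, and case (i) follows from Theorem 4.

It remains to treat (ii) with $B$ odd. Since $f$ is linear on each edge of the tree, it has a minimum at a node $w$. On an edge directed away from $w$, the slope of $f$ is $B-2B'$, where $B'$ is the total weight of the nodes beyond that edge. These slopes are odd, are nonnegative on the edges at $w$, and do not decrease as we move away from $w$. They are therefore all at least $1$, so

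$$
f(p)-d(w,p)\ge f(w)\quad\text{for all }p\in X.
$$

Thus lowering $b_w$ by one leaves $\min f$ unchanged and makes the total weight even. Case (i) gives a matching of weight $\min f$ for the lowered vector, with at most $|V|$ positive components. It is also a $b$-matching. $\square$

## References

[1] E. Alkin, E. Bordacheva, A. Miroshnikov, O. Nikitenko and A. Skopenkov, Invariants of almost embeddings of graphs in the plane: results and problems, arXiv:2408.06392.

[2] P. Carrus, G. Johnston, O. Pirahmad and A. Polyanskii, Max-sum matchings and intersecting homothets in the plane, arXiv:2612.49330.

[3] S.P. Fekete, H. Meijer, A. Rohe and W. Tietze, Solving a "hard" problem to approximate an "easy" one: heuristics for maximum matchings and maximum traveling salesman problems, arXiv:cs/0212044.

[4] D.R. Fulkerson, A.J. Hoffman and M.H. McAndrew, Some properties of graphs with multiple edges, *Canadian Journal of Mathematics* 17 (1965) 166–177.

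[5] C. Haase, A. Paffenholz, L.C. Piechnik and F. Santos, Existence of unimodular triangulations – positive results, arXiv:1405.1687.

[6] H. Ohsugi and T. Hibi, Normal polytopes arising from finite graphs, *Journal of Algebra* 207 (1998) 409–426.

[7] A. Tamir and J.S.B. Mitchell, A maximum $b$-matching problem arising from median location models with applications to the roommates problem, *Mathematical Programming* 80 (1998) 171–194.
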